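\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Memory can destroy the linear convergence\\ of bound constrained pattern search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local rate of the nonmonotone pattern search method of Frau and Pilotta is studied for their four line search strategies. Near a strong minimizer, linear convergence is characterized by the binary digits of the distances from the initial point to the active bounds. Without memory the convergence is always linear. With memory $M\ge2$, on every smooth strongly convex problem whose solution has a nonzero multiplier and a free variable, the method needs $\Theta(M\log^2(1/\varepsilon))$ iterations from almost every initial point. If the step length may at most double, linear convergence returns for the two strategies with a finite window, but not for the Zhang--Hager average. An example is also given in which memory raises the iteration count from $n$ to an exponential in $n$.
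\end{abstract}
\hrulefill

\section{Introduction}

We are concerned with the speed at which pattern search solves
\begin{equation}\label{problem}
\mbox{minimize } f(x)\quad\mbox{subject to } x\in\Omega=\{x\in\mathbb R^n \mid l\le x\le u\},
\end{equation}
where $-\infty\le l<u\le\infty$, the function $f$ is continuously differentiable, and only its values are available. For this problem Frau and Pilotta \cite{FP18} combined the method of Lewis and Torczon \cite{LT99} with the nonmonotone line search of \cite{DMR08}, which builds on \cite{GLL86,LF00}. Their algorithm \texttt{nmps} polls the coordinate directions, discards infeasible trial points, and compares the others with a reference value. They test four reference values: the current value of $f$, the maximum of the recent values, their mean, and the average of \cite{CL09,ZH04}. They do not study the rate. We ask whether the memory in the reference value preserves linear convergence.

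Earlier work suggests that it does. For unconstrained strongly convex problems, derivative-based line search methods remain linearly convergent with the maximum \cite{Dai02} and with the Zhang--Hager average \cite{ZH04}. Monotone direct search also converges linearly on such problems \cite{DV16,KR14}; see \cite{DLT03} for the local theory. Recently, Ding, Tran and Vicente \cite{DTV26} proved that unconstrained direct search with the maximum keeps the $O(\varepsilon^{-2})$ complexity of the monotone method. With bounds, $O(\varepsilon^{-2})$ estimates are known for monotone methods \cite{BCLL24,GRVZ19}, and the line search of \cite{BCLL24}, which can stop on the boundary, identifies the active bounds in finite time. We know of no local rate for a nonmonotone pattern search with bounds.

In this article we show that the answer is negative, and we determine exactly when and by how much. We cover both versions of the method in \cite{FP18}: the stated one, which resets the trial step to $1$, and the implemented one, which doubles it. Suppose that $f$ is strongly convex with Lipschitz gradient, and that its gradient at the solution has both zero and nonzero components. Then, from almost every initial point, the number of iterations needed for accuracy $\varepsilon\to0$ is as follows.
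\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
reference value & reset version & doubling version\\ \hline
current value & $O(\log(1/\varepsilon))$ & $O(\log(1/\varepsilon))$\\
maximum or mean of $M\ge2$ values & $\Theta(M\log^2(1/\varepsilon))$ & $\Theta(M^2\log(1/\varepsilon))$\\
Zhang--Hager average with memory $M$ & $\Theta(M\log^2(1/\varepsilon))$ & $\Theta(M\log^2(1/\varepsilon))$\\ \hline
\end{tabular}
\end{center}
The lower bounds hold for each such problem, not just for a worst one. They follow from a two-sided estimate valid for every initial point, which needs neither global convexity nor strict complementarity.

The cause is a mismatch of scales. The method approaches an active bound by deleting the binary digits of its distance to that bound, one at a time. Deleting a digit of size $\delta$ lowers $f$ by about $\delta$. The reference value remembers the old level, and this permits steps of length about $\sqrt\delta$ in the free variables. Before the next digit can be deleted, the step length has to shrink from $\sqrt\delta$ back to $\delta$, which takes about $M\log(1/\delta)$ iterations.

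Section 2 contains the definitions and Section 3 the algorithm. The rates are proved in Section 4. Section 5 compares the strategies on two examples, and Section 6 concludes.

\subsection*{Notation}
We write $x^{(i)}$ for the components of $x$, $e^{(i)}$ for the canonical vectors, $D_\oplus=\{\pm e^{(1)},\dots,\pm e^{(n)}\}$ and $f_k=f(x_k)$. The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $K$ denote positive constants that may change from line to line and depend only on $n$ and on the parameters $L,\mu,q$ introduced below. In particular, they do not depend on $M$. In Sections 2--4, the constants in $O(\cdot)$ and the meaning of ``large'' may depend on the problem, on all parameters and on the run.

\section{Definitions and preliminary results}

\begin{definition}
Let $x_*$ be a KKT point of (\ref{problem}), and put
\[
A=\{i\mid \partial_if(x_*)\ne0\},\qquad F=\{i\mid \partial_if(x_*)=0\}.
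\]
We call $x_*$ a \emph{strong minimizer} if there are $L,\mu>0$ and a closed cube $V$ centered at $x_*$ such that, on $\Omega\cap V$, the gradient is $L$-Lipschitz and $f$ is $\mu$-strongly convex in the variables indexed by $F$ when the others are fixed.
\end{definition}

For a $C^2$ function this is the strong second order sufficient condition. Every variable in $A$ is at a bound at $x_*$. A variable in $F$ may also be at a bound, with zero multiplier.

\begin{definition}
Given an initial point $x_0$, let $\xi^{(i)}=|x_0^{(i)}-x_*^{(i)}|$ for $i\in A$. For $j\ge1$, the \emph{digit count} $b_j$ is the number of $i\in A$ for which $\lfloor 2^j\xi^{(i)}\rfloor$ is odd, that is, for which the $j$-th binary digit of $\xi^{(i)}$ is $1$.
\end{definition}

Near a strong minimizer we translate and reflect the coordinates so that $x_*=0$ and $x=(y,z)$, where $y\ge0$ collects the variables in $A$ and $z$ those in $F$. After shrinking $V$, we have $V\subseteq[-1,1]^n$ and $\partial_if\ge\gamma>0$ on $\Omega\cap V$ for all $i\in A$. Put $f_*=f(x_*)$ and
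\[
\varphi(y)=\min\{f(y,z)\mid (y,z)\in\Omega\cap V\},
\]
and let $z(y)$ attain the minimum. As in \cite{FP18,KLT03}, stationarity is measured by
$\chi(x)=\max\{-\nabla f(x)^Tw\mid x+w\in\Omega,\ \|w\|\le1\}$.

\begin{proposition}
The function $\varphi$ is nondecreasing in each variable, and for $x=(y,z)\in\Omega\cap V$,
\begin{gather}
\frac\mu2\|z-z(y)\|^2\le f(x)-\varphi(y)\le\frac{L^2}{2\mu}\|x\|^2,\label{slice}\\
f(x)-f_*\ge\gamma\|y\|_1+\frac\mu2\|z\|^2,\qquad \gamma\|y\|_\infty\le\chi(x)=O(\|x\|).\label{growth}
\end{gather}
\end{proposition}

\begin{proof}
The set $\Omega\cap V$ is a box on which $f$ increases with each $y^{(i)}$, so $\varphi$ is nondecreasing. Strong convexity gives the left side of (\ref{slice}), and also $f(x)-\varphi(y)\le\|\nabla_zf(x)\|^2/(2\mu)$. Since $\nabla_zf(0)=0$, we have $\|\nabla_zf(x)\|\le L\|x\|$, which gives the right side. Next, $f(y,z)\ge f(0,z)+\gamma\|y\|_1$ and $f(0,z)\ge f_*+\frac\mu2\|z\|^2$. The choice $w=-y^{(i)}e^{(i)}$ bounds $\chi$ from below. Every admissible $w$ has $w^{(i)}\ge-y^{(i)}$ for $i\in A$, so $\chi(x)\le\nabla_yf(x)^Ty+\|\nabla_zf(x)\|$.
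\end{proof}

\section{The algorithm \texttt{nmps} and its line search strategies}

Let $x_0\in\Omega$, and let $0\le\eta_{k+1}\le q\eta_k$ for all $k$, where $0<q<1$. The choice in \cite{FP18} is $\eta_k=1.1^{-k}$. Iteration $k$ is the following.

\begin{algorithm}[\texttt{nmps}]\

\noindent{\bf Step 1:} Compute the reference value $R_k$ and put $T_k=R_k+\eta_k$.

\noindent{\bf Step 2:} {\it Backtracking.} Starting from $\Delta=\bar\Delta_k$, halve $\Delta$ until some $d\in D_\oplus$ satisfies
\begin{equation}\label{test}
x_k+\Delta d\in\Omega\quad\mbox{and}\quad f(x_k+\Delta d)\le T_k-\Delta^2 .
\end{equation}
Choose such a $d$, and set $\Delta_k=\Delta$ and $x_{k+1}=x_k+\Delta_kd$.
\end{algorithm}

In the \emph{reset version}, $\bar\Delta_k=1$ and any acceptable direction may be chosen. In the \emph{doubling version}, $\bar\Delta_0=1$, $\bar\Delta_k=\min\{1,2\Delta_{k-1}\}$, and an acceptable direction with the least value of $f$ is chosen. The four strategies are:
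\begin{itemize}
\item \emph{Armijo rule:} $R_k=f_k$. Here we put $M=1$.
\item \emph{Max rule:} $R_k=\max\{f_k,\dots,f_{k-M+1}\}$, with $M\ge2$.
\item \emph{$\lambda$-rule:} $R_k=\max\{f_k,(f_k+\dots+f_{k-M+1})/M\}$, with $M\ge2$.
\item \emph{$C$-rule:} $R_0=f_0$ and $R_{k+1}=(1-\theta_k)T_k+\theta_kf_{k+1}$, where $\theta_k=(1-r)/(1-r^{k+2})$ and $r\in[1/2,1)$. Here we put $M=\lceil1/(1-r)\rceil$.
\end{itemize}
The first three are called \emph{window rules}; for $k<M-1$ they use the available values. (The mean in \cite{FP18} has $M-1$ terms, which only renames $M$.) For the $C$-rule, where \cite{FP18} takes $r=0.85$, we have
\begin{equation}\label{theta}
1/M\le\theta_k\le2/3,\qquad \theta_k\downarrow1-r,\qquad r^{M-1}\ge r^{1/(1-r)}\ge1/4 .
\end{equation}
Let $B_k=\max\{f_k,\dots,f_{k-M+1}\}$ for the window rules and $B_k=R_k$ for the $C$-rule. Since $f_{k+1}\le T_k$, all four rules satisfy
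\begin{equation}\label{level}
f_k\le R_k\le B_k,\qquad B_{k+1}\le B_k+\eta_k,\qquad B_t+\eta_t\le B_k+\frac{\eta_k}{1-q}\quad(t\ge k).
\end{equation}
Step 2 always ends if $\eta_k>0$. When $\eta_k=0$ we consider only runs in which it does. We omit the stopping test and study
\[
N(J)=\min\{k\mid\Delta_k<2^{-J}\},
\]
the number of iterations completed with the tolerance $\Delta_{tol}=2^{-J}$.

We say that iteration $k$ \emph{backtracks} if $\Delta_k<\bar\Delta_k$. In that case
\begin{equation}\label{fail}
f(x_k+2\Delta_kd)>T_k-4\Delta_k^2\quad\mbox{for all } d\in D_\oplus \mbox{ with } x_k+2\Delta_kd\in\Omega .
\end{equation}
If $\Delta_k<1$ and iteration $k$ does not backtrack, then we are in the doubling version and $\Delta_k=2\Delta_{k-1}$. In particular, iteration $N(J)$ backtracks.

\section{Theoretical results and rate of convergence}

We first check convergence in the strongly convex case, adapting the argument of \cite{GLL86}.

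\begin{proposition}\label{global}
If $f$ is strongly convex on $\Omega$ with Lipschitz gradient, then every run converges to the solution of (\ref{problem}).
\end{proposition}

\begin{proof}
By (\ref{level}), the sequence $B_k+\sum_{t\ge k}\eta_t$ is nonincreasing. Hence the iterates are bounded and $B_k$ has a limit $B$. There is an infinite set $U$ along which $f_{k+1}\to B$. For the window rules, take the $k$ such that $f_{k+1}$ is the maximum of some window. For the $C$-rule take all $k$, since $\theta_k(T_k-f_{k+1})=T_k-R_{k+1}\to0$. Along $U$ we have $\Delta_k^2\le B_k+\eta_k-f_{k+1}\to0$, and we may assume that $x_k\to\bar x$.

For large $k\in U$, let $s\le k$ be the last iteration that backtracks. The steps double from $s$ to $k$, so $\Delta_s\le\Delta_k$ and $\|x_k-x_s\|\le\Delta_k$. Passing to the limit in (\ref{fail}) at these iterations gives $\nabla f(\bar x)^Td\ge0$ for every $d\in D_\oplus$ that is a feasible direction at $\bar x$. So $\bar x$ is the solution and $B=f(\bar x)$. Since $f_k\le B_k$, the whole sequence converges to $\bar x$.
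\end{proof}

\noindent{\bf Standing assumption.} For the rest of this section, the run converges to a strong minimizer $x_*$.

\medskip
Thus $\Delta_k\to0$, and infinitely many iterations backtrack. We write $x_k=(y_k,z_k)$, $\varphi_k=\varphi(y_k)$ and
\[
S_k=T_k-\varphi_k .
\]
Part (a) of the next result is a bound constrained form of the classical relation between step length and error \cite{DLT03}. Part (c) shows that a short step also forces the reference value to be very close to $\varphi_k$.

\begin{proposition}\label{back}
If $k$ is large and iteration $k$ backtracks, then
\begin{itemize}
\item[(a)] $\|y_k\|_\infty<2\Delta_k$ and $\|x_k\|\le K\Delta_k$;
\item[(b)] $\sup_{t\ge k}B_t-f_*=O(\Delta_k)$;
\item[(c)] $S_k\le K\Delta_k^2$, provided that $F\ne\emptyset$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $x_k=x=(y,z)$, $h=2\Delta_k$ and $g=\nabla f(x)$. By (\ref{fail}), every $d\in D_\oplus$ with $x+hd\in\Omega$ satisfies
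\begin{equation}\label{poll}
0\le T_k-f_k<hg^Td+(1+L/2)h^2 .
\end{equation}
If $y^{(i)}\ge h$, the direction $-e^{(i)}$ gives $\gamma<(1+L/2)h$, which is false for large $k$. Hence $\|y\|_\infty<h$.

Let $i\in F$. If $|z^{(i)}|\ge h$, the step of length $h$ that moves $z^{(i)}$ towards $0$ is feasible, and (\ref{poll}) gives $g^{(i)}z^{(i)}\le(1+L/2)h|z^{(i)}|$. Otherwise $g^{(i)}z^{(i)}\le Lh\|x\|$. Therefore
\[
\mu\|z\|^2\le\big(\nabla_zf(y,z)-\nabla_zf(y,0)\big)^Tz\le Kh\|x\|+L\|y\|\|z\|\le Kh(h+\|z\|).
\]
So $\|z\|\le Kh$, which proves (a).

Since $h$ is small, for each $i$ one of the points $x\pm he^{(i)}$ is feasible. Thus (\ref{poll}) and (a) give $T_k-f_*=O(h)$. By (\ref{growth}), all late values of $f$ are at least $f_*$. Hence $B_k-f_*\le M(R_k-f_*)$ and $\eta_k\le T_k-f_*$, and (b) follows from (\ref{level}). If we take $i\in F$, then $|g^{(i)}|\le L\|x\|\le Kh$, and (\ref{poll}) gives $T_k-f_k\le Kh^2$. Together with (\ref{slice}), this is (c).
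\end{proof}

We call an iteration a \emph{bound step} if it changes $y$, and a \emph{free step} if it changes $z$. The bound steps turn out to be dictated by the digits.

\begin{proposition}\label{digits}
Let $F\ne\emptyset$. For all large $k$,
\begin{equation}\label{all}
\|y_k\|_\infty<2\Delta_k,\qquad\|x_k\|\le K\Delta_k,\qquad y_{k+1}\le y_k .
\end{equation}
From some iteration on, every bound step backtracks, and the lengths of the bound steps are nonincreasing. For all large $j$, exactly $b_j$ bound steps have length $2^{-j}$, and their indices lie in $[N(j-1),N(j))$.
\end{proposition}

\begin{proof}
The first two inequalities hold when iteration $k$ backtracks. Otherwise $\Delta_k=2\Delta_{k-1}$ and $\|x_k-x_{k-1}\|=\Delta_{k-1}$, so they pass from $k-1$ to $k$ with the same $K\ge1$.

A step that increases some $y^{(i)}$ raises $f$ by at least $\gamma\Delta_k$. In the reset version all late iterations backtrack, so $f_{k+1}-f_k\le S_k\le K\Delta_k^2$, and such a step is not accepted. In the doubling version, some free step of length $\Delta_k$ is feasible and raises $f$ by at most $L\|x_k\|\Delta_k+L\Delta_k^2/2\le K\Delta_k^2$, so such a step is not chosen. This proves (\ref{all}).

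If a late iteration $k$ does not backtrack, then $\|y_k\|_\infty\le\|y_{k-1}\|_\infty<2\Delta_{k-1}=\Delta_k$, so it is not a bound step. A late bound step in the variable $i$ has $\Delta_k\le y_k^{(i)}\le\|y_k\|_\infty<2\Delta_k$. Since $\Delta_k$ is a power of $2$, this step deletes the leading binary digit of $y_k^{(i)}$, and no later bound step is longer. For a fixed large $k$, the vector $y_k-y_0$ has dyadic rational entries, so $y_k$ and $y_0=\xi$ have the same digits from some position on. Each digit $1$ is eventually deleted, because $y_k\to0$. This gives the count $b_j$.

A step of length $2^{-j}$ cannot precede $N(j-1)$. For $k\ge N(j)$, (\ref{all}) gives $\|y_k\|_\infty<2^{-j}$, so no bound step of that length remains.
\end{proof}

In particular, if $F\ne\emptyset$, then
\begin{equation}\label{order}
f_t\ge\varphi_t\ge\varphi_k\quad\mbox{for all large } t \mbox{ and all } k\ge t.
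\end{equation}
The cost of a digit in position $j$ will be of order $M\omega_j$, where $\omega_j$ is defined by the following table.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & reset version & doubling version\\ \hline
Armijo rule & $\omega_j=1$ & $\omega_j=1$\\
max rule, $\lambda$-rule & $\omega_j=j$ & $\omega_j=M$\\
$C$-rule & $\omega_j=j$ & $\omega_j=j$\\ \hline
\end{tabular}
\end{center}
The four combinations with $\omega_j=j$ are called \emph{slow}. We begin with the upper estimate, which uses a contraction over blocks of $M$ iterations as in \cite{Dai02}.

\begin{proposition}\label{upper}
Let $F\ne\emptyset$, let $a$ be large, and suppose that iteration $a$ backtracks with $\Delta_a=2^{-j}$. If the iterations $a+1,\dots,p$ are free steps of length at least $2^{-j'}$, where $j'\ge j$, then
\[
p-a\le KM(\omega_j+j'-j).
\]
\end{proposition}

\begin{proof}
We may assume that $p\ge a+M$. Let $\varphi$ be the common value of $\varphi_{a+1},\dots,\varphi_{p+1}$, and put
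\[
G_k=B_k-\varphi+\Lambda\eta_k,\qquad\Lambda=2/(1-q)^2 .
\]
For $a<k\le p$, (\ref{test}) and (\ref{level}) give $\Delta_k^2\le S_k\le G_k$ and $G_{k+1}\le G_k$. We claim that
\begin{equation}\label{start}
G_{a+M}\le K4^{\omega_j-j}.
\end{equation}
For a slow combination this holds because $G_{a+M}\le1$ for large $a$, by Proposition \ref{back}(b). In the other combinations $\omega_j=M$, and $\Delta_t\le2^{M-j}$ for $a\le t<a+M$. For these $t$, (\ref{all}) and (\ref{slice}) give $f_{t+1}-\varphi\le K4^{M-j}$. Also $\eta_a\le S_a\le K4^{-j}$, and (\ref{start}) follows.

If $a+M\le k\le p$ and no iteration in $(a,k]$ backtracks, then $4^{k-a-j}=\Delta_k^2\le G_{a+M}$, so $k-a\le\omega_j+K$. Hence either $p-a\le M+\omega_j+K$ and we are done, or there is $s\in[a+M,p]$ with $s-a\le M+\omega_j+K$ such that some iteration in $(a,s]$ backtracks.

Let $K_1\ge1$ be the constant of Proposition \ref{back}(c). From that backtracking iteration up to $p$ we have $S_k\le K_1\Delta_k^2$. Indeed, when iteration $k$ does not backtrack we have $\Delta_k^2=4\Delta_{k-1}^2$, so it suffices to check that $S_k\le3S_{k-1}$. Now $\eta_k\le S_{k-1}$, and $R_k\le T_{k-1}$ except for the $\lambda$-rule. For that rule the mean loses a term $f_{k-M}\ge\varphi$ and gains a term $f_k\le T_{k-1}$, so $R_k-\varphi\le2S_{k-1}$.

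Consequently $f_{t+1}-\varphi\le(1-c)S_t$ for $s\le t\le p$, with $c=1/K_1$. For the $C$-rule this implies $B_{t+1}-\varphi\le(1-c/M)(B_t-\varphi+\eta_t)$. Iterating this inequality, or using (\ref{level}) for the window rules, we obtain
\[
B_{k+M}-\varphi\le\exp(-c)(B_k-\varphi)+\frac{\eta_k}{1-q}\qquad(s\le k\le p-M).
\]
Since $1/(1-q)+\Lambda q=\Lambda(1+q)/2$, it follows that $G_{k+M}\le\kappa G_k$, where $\kappa=\max\{\exp(-c),(1+q)/2\}<1$. Thus
$4^{-j'}\le G_p\le K\kappa^{\lfloor(p-s)/M\rfloor}4^{\omega_j-j}$, and taking logarithms finishes the proof.
\end{proof}

For the lower estimate we show first that memory prevents the step length from falling quickly. For $M\ge2$, put
\[
P=\lfloor M/2\rfloor,\qquad m_k=\min\{\Delta_k,\dots,\Delta_{k+P-1}\}.
\]

\begin{proposition}\label{decay}
Let $F\ne\emptyset$ and $M\ge2$. For all large $k$,
\begin{equation}\label{mean}
S_k\ge\frac1{5M}\sum_{i=0}^{M-1}(f_{k-i}-\varphi_k)\qquad\mbox{and}\qquad m_{k+P}\ge c\,m_k .
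\end{equation}
In consequence, $t-k\ge cM\log_2(m_k/\Delta_t)$ for all $t\ge k$.
\end{proposition}

\begin{proof}
The terms of the sum are nonnegative by (\ref{order}), so the first inequality is clear for the max rule and the $\lambda$-rule. For the $C$-rule we have
\begin{equation}\label{unroll}
R_{t+1}-\varphi_k\ge(1-\theta_t)(R_t-\varphi_k)+\theta_t(f_{t+1}-\varphi_k),
\end{equation}
and both terms are nonnegative for large $t<k$. Apply this for $t=k-M,\dots,k-1$. As $k\to\infty$, the resulting weight of $f_{k-i}-\varphi_k$ tends to $(1-r)r^i$, which is at least $1/(4M)$ by (\ref{theta}).

Next, for large $s$ and $t>s$,
\[
(f_s-\varphi_t)+(f_{s+1}-\varphi_t)\ge\frac\mu4\Delta_s^2 .
\]
For a free step this follows from (\ref{slice}), (\ref{order}) and $\|z_{s+1}-z_s\|=\Delta_s$. For a bound step it follows from $f_s-f_{s+1}\ge\gamma\Delta_s$. Let $k+P\le t<k+2P$. The indices $k,\dots,k+P$ lie in $(t-M,t]$, and $P\ge M/3$. Summing over $k\le s<k+P$ and using the first inequality of (\ref{mean}) at $t$, we get $S_t\ge\mu m_k^2/120$.

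If iteration $t$ backtracks, Proposition \ref{back}(c) gives $\Delta_t\ge c\,m_k$, where we may take $c\le1/2$. If not, $\Delta_t=2\Delta_{t-1}$, and the same bound follows by induction on $t$. Hence $m_{k+P}\ge c\,m_k$. Iteration gives $\Delta_t\ge c^{\lfloor(t-k)/P\rfloor}m_k$ for all $t\ge k$, which implies the last assertion.
\end{proof}

We can now measure the delay caused by one digit.

\begin{proposition}\label{delay}
Let $F\ne\emptyset$ and $M\ge2$. Let $a$ be a bound step of length $\delta=2^{-j}$, with $j$ large, and let $a'$ be the first later iteration with $\Delta_{a'}\le\delta$. Then
\begin{itemize}
\item[(a)] $a'-a\ge cM\omega_j$;
\item[(b)] for the $C$-rule, $a'-a\ge(1-o(1))\,j/\log_2(1/r)$ as $j\to\infty$;
\item[(c)] for a slow combination, at least $cj$ of the points $x_{a+1},\dots,x_{a'}$ are distinct.
\end{itemize}
\end{proposition}

\begin{proof}
For $k>a$ we have $f_a-\varphi_k\ge f_a-f_{a+1}\ge\gamma\delta$. By (\ref{mean}), $S_k\ge\gamma\delta/(5M)$ for $a<k<a+M$. If such an iteration backtracks, Proposition \ref{back}(c) gives
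\begin{equation}\label{kick}
\Delta_k\ge c\sqrt{\gamma\delta/M}\ge\delta^{2/3}.
\end{equation}

{\it Case 1: the reset version.} All these iterations backtrack, so $m_{a+1}\ge\delta^{2/3}$. Proposition \ref{decay} gives $a'-a\ge cMj$.

{\it Case 2: the doubling version with the max rule or the $\lambda$-rule.} Since $2^M\delta<\delta^{2/3}$, (\ref{kick}) shows that none of these iterations backtracks. So $\Delta_{a+t}=2^t\delta$ for $0\le t<M$. Hence $a'\ge a+M$ and $m_{a+M-P}\ge2^{M/2}\delta$, and Proposition \ref{decay} gives $a'-a\ge cM^2$.

{\it Case 3: the $C$-rule, in either version.} By (\ref{unroll}) and $R_a\ge f_a$,
\begin{equation}\label{tail}
S_k\ge(1-\theta_a)^{k-a}\gamma\delta\qquad(k>a).
\end{equation}
Iteration $a'$ backtracks because $\Delta_{a'}\le\Delta_{a'-1}$, so $S_{a'}\le K\delta^2$. Comparing this with (\ref{tail}) proves (b). By (\ref{theta}), $\log_2(1/r)\le4/M$, so (a) follows as well.

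For (c), we first show that the steps in $(a,a')$ have at least $cj$ different lengths. In the reset version, the numbers $m_{a+1},m_{a+1+P},\dots$ start at or above $\delta^{2/3}$, and they are at most $\delta$ at the block containing $a'$. Each is at least a fixed fraction of the preceding one, so they take at least $cj$ different values before that block. In the doubling version with the $C$-rule, let $s\le a'$ be the first backtracking iteration after $a$. By (\ref{tail}) and (\ref{theta}), $3^{-(s-a)}\gamma\delta\le S_s\le K4^{s-a}\delta^2$. So $s-a-1\ge j/4$, and the steps in $(a,s)$ have different lengths.

Choose one step of each length, and regard it as an edge between two iterates. These edges contain no cycle, because a power of $2$ exceeds any finite sum of distinct smaller powers of $2$. Hence they have more than $cj$ distinct endpoints.
\end{proof}

Without free variables there is no mismatch of scales, and a lattice argument of the kind used in \cite{LT99} applies.

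\begin{proposition}\label{vertex}
If $F=\emptyset$, then $N(J)=O(J)$.
\end{proposition}

\begin{proof}
Let $j$ be large and $\delta=2^{-j}$. Let $k_j$ be the least $k\ge N(j-1)$ with $\eta_k<(1-q)\delta^2$, so that $k_j\le\max\{N(j-1),O(j)\}$. It suffices to show that $N(j)\le k_j+O(1)$, uniformly in $j$. For $k_j\le k\le N(j)$, Proposition \ref{back}(b) and (\ref{growth}) give $0\le B_k-f_*=O(\delta)$ and $\|x_k\|=O(\delta)$. These iterates belong to $x_0+\delta\mathbb Z^n$, so $f$ takes $O(1)$ values on them.

For a window rule and $k_j\le k\le t<N(j)$, (\ref{level}) gives $f_{t+1}\le B_t+\eta_t-\delta^2<B_k$. So every $M$ iterations the window maximum drops to a smaller one of those $O(1)$ values.

For the $C$-rule, let $k_j\le t<N(j)-1$. Step $t+1$ changes $f$ by at least $\gamma\delta$. If it lowers $f$, then $T_{t+1}-f_{t+2}\ge\gamma\delta$. If it raises $f$, then $f_{t+1}+\gamma\delta\le f_{t+2}\le R_{t+1}\le T_t$, so $T_t-f_{t+1}\ge\gamma\delta$. In both cases $R_{t+2}\le R_t+\delta^2-\gamma\delta/M$, which can happen only $O(1)$ times in succession.
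\end{proof}

We come to the main results. The first one counts the iterations.

\begin{theorem}\label{main}
Suppose that a run of \texttt{nmps} converges to a strong minimizer. If $F=\emptyset$, or if the Armijo rule is used, then $N(J)=O(J)$. In all other cases, for all large $J$,
\begin{equation}\label{count}
cM\Big(J+\sum_{j\le J}\omega_jb_j\Big)\le N(J)\le KM\Big(J+\sum_{j\le J}\omega_jb_j\Big),
\end{equation}
where $c$ and $K$ depend only on $n,L,\mu,q$. Moreover, if $F\ne\emptyset$, then:
\begin{itemize}
\item[(a)] for a slow combination, at least $c\sum_{j\le J}jb_j-O(1)$ of the points $x_0,\dots,x_{N(J)}$ are distinct;
\item[(b)] for the $C$-rule, $N(J)\ge(1-o(1))\sum_{j\le J}jb_j/\log_2(1/r)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{vertex} we may assume that $F\ne\emptyset$. Fix a large backtracking iteration $a_0$, and let $a_1<\dots<a_p$ be the bound steps in $(a_0,N(J))$. Write $\Delta_{a_i}=2^{-j_i}$ for $0\le i\le p$, and put $a_{p+1}=N(J)$ and $j_{p+1}=J$. Every step in $[a_i,a_{i+1})$ has length at least $2^{-j_{i+1}}$. For $i=p$ this is the definition of $N(J)$, and for $i<p$ it follows from $2\Delta_k>\|y_k\|_\infty\ge2^{-j_{i+1}}$. Proposition \ref{upper} therefore gives
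\[
a_{i+1}-a_i\le KM(\omega_{j_i}+j_{i+1}-j_i).
\]
Summing and using Proposition \ref{digits}, we obtain the upper bound in (\ref{count}) for all four rules. For the Armijo rule it is $O(J)$, since $b_j\le n$.

Now let $M\ge2$. Proposition \ref{decay}, with $k$ fixed and $t=N(J)$, gives $N(J)\ge cMJ-O(1)$. The intervals $[a,a')$ of Proposition \ref{delay} are disjoint, because the lengths of the bound steps are nonincreasing. They lie in $[0,N(J))$ when $j\le J$. Hence $N(J)\ge cM\sum_{j\le J}\omega_jb_j-O(1)$. The average of these two inequalities gives the lower bound in (\ref{count}).

Summing Proposition \ref{delay}(b) in the same way proves (b). Finally, the points $x_{a+1},\dots,x_{a'}$ share the component $y_{a+1}$, which is different for different bound steps. So (a) follows from Proposition \ref{delay}(c).
\end{proof}

The second result concerns the error itself, so the loss is not an effect of the stopping test.

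\begin{theorem}\label{rate}
\begin{itemize}
\item[(a)] A run that converges to a strong minimizer fails to converge R-linearly if and only if the combination is slow, $F\ne\emptyset$, and
\[
\sup_J\sum_{J<j\le2J}b_j=\infty .
\]
\item[(b)] Let $f$ be strongly convex on $\Omega$ with Lipschitz gradient, let $A$ and $F$ be nonempty at the solution, and let the combination be slow. For almost every $x_0\in\Omega$, every run from $x_0$ satisfies, for large $J$ and $k$,
\[
cMJ^2\le N(J)\le KMJ^2,\qquad \exp\big(-K\sqrt{k/M}\big)\le\|x_k-x_*\|\le\exp\big(-c\sqrt{k/M}\big).
\]
The last two bounds also hold for $f_k-f_*$ and for $\chi(x_k)$. The same conclusions hold whenever some $\xi^{(i)}$ is rational but not dyadic, with constants that also depend on this number.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{back}(b) and (\ref{growth}),
\begin{equation}\label{error}
\|x_k\|=O(2^{-J/2})\quad\mbox{uniformly for } k\ge N(J).
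\end{equation}
So $N(J)=O(J)$ implies R-linear convergence. The converse holds because $\Delta_k=\|x_{k+1}-x_k\|$. By Theorem \ref{main}, $N(J)=O(J)$ fails exactly when the combination is slow, $F\ne\emptyset$ and $\sum_{j\le J}jb_j$ is not $O(J)$. Splitting this sum into dyadic blocks of indices proves (a).

In (b) the run converges by Proposition \ref{global}. For almost every $x_0$, the strong law of large numbers for binary digits gives $\sum_{J<j\le2J}b_j\ge J/3$ for all large $J$. The digits of a nondyadic rational are eventually periodic with a $1$ in the period, so the same holds with another constant. The estimate of $N(J)$ now follows from (\ref{count}).

For large $k$ choose $J$ with $N(J-1)\le k<N(J)$. Then $J$ is of order $\sqrt{k/M}$, and (\ref{error}) gives the upper bound on the error. Some $j\in(J,2J]$ has $b_j\ge1$, and by Proposition \ref{digits} the corresponding bound step comes after $k$. Hence $\|y_k\|_\infty\ge2^{-2J}$, which gives the lower bound. The bounds for $f_k-f_*$ and $\chi(x_k)$ follow from (\ref{growth}) and $f_k-f_*=O(\|x_k\|)$.
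\end{proof}

The same argument, with $\omega_j=M$ or $\omega_j=1$, gives the remaining entries of the table in Section 1.

In the doubling version these results also count function evaluations. The step is halved at most $N(J)+J+1$ times before the method stops, so it makes $O(N(J)+J)$ evaluations. In the setting of Theorem \ref{rate}(b), the three window rules therefore need $O(J)$ evaluations and the $C$-rule needs $\Theta(J^2)$. By Theorem \ref{main}(a), caching function values does not remove this gap. For $r=0.85$ and almost every $x_0$, Theorem \ref{main}(b) and $\sum_{j\le J}jb_j\sim|A|J^2/4$ give $N(J)\ge1.06\,|A|J^2$ for large $J$, however well conditioned the problem is.

\section{Comparison of the strategies on two examples}

The estimates of Section 4 are asymptotic. The following examples, whose counts are proved and not measured, show that memory can already be costly at ordinary tolerances.

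\subsection{An exact count in two variables}

Let $f(y,z)=y+z^2$ on $[0,1]\times[-1,1]$, with $x_0=(1/12,0)$ and $\eta_k=0$. We use the reset version and choose the best acceptable direction. Note that $1/12=\sum_{i\ge2}4^{-i}$.

\begin{proposition}
For every integer $I\ge2$, the Armijo rule has $N(2I)=I-1$, and the max rule has
\[
N(2I)=I-1+\lfloor M/2\rfloor(I^2+3I-6).
\]
\end{proposition}

\begin{proof}
The Armijo rule never leaves $z=0$, and it deletes one digit per iteration. For the max rule, $S_k=R_k-y_k$ and $R_k$ is nonincreasing. Given a power of two $h\le1/8$, say that the run is at \emph{level $h$} at time $t$ if
\[
z_{t+1}=0,\qquad f_t-y_{t+1}=4h^2,\qquad S_{t+1}<5h^2 .
\]
Suppose that also $y_{t+1}<h$. Then no change of $y$ of length at least $h$ is acceptable. From $z=0$, a free step of length $\Delta$ is acceptable exactly when $2\Delta^2\le S_k$. From $z=\pm h$, a step longer than $h$ would require $S_k\ge5h^2$, whereas the return to $0$ is acceptable and best. So the run makes round trips between $0$ and $\pm h$, leaving $0$ at those iterations $t+1,t+3,\dots$ whose window contains $f_t$. There are $P=\lfloor M/2\rfloor$ of them. At time $t+2P$ the run is at level $h/2$, with $S_{t+2P+1}=h^2$.

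If instead $h\le y_{t+1}<2h$, then iteration $t+1$ is a bound step of length $h$. A bound step $a$ of length $4^{-i}$ puts the run at level $2^{-i-1}$ at time $a$. Indeed, $S_{a+1}\le4^{-i}+S_a$, where $S_a=0$ for the first step, which has $i=2$, and $S_a=4\cdot16^{-i}<4^{-i-1}$ for $i\ge3$. The run then spends $2P$ iterations at each of the $i+1$ levels $2^{-i-1},\dots,2^{-2i-1}$ before the next bound step. For $i=I$, only $I$ of these levels precede $N(2I)$. Therefore $N(2I)=I-1+2P\big(I+\sum_{i=2}^{I-1}(i+1)\big)$.
\end{proof}

With $M=15$, as in \cite{FP18}, and $\Delta_{tol}=2^{-20}\approx10^{-6}$, the two counts are $9$ and $877$.

\subsection{An exponential count in $n$ variables}

When $F=\emptyset$ the final rate is linear, but memory can delay it for a very long time. Let
\[
f(x)=\|x\|^2+\sum_{i=1}^n(2^i-1)x^{(i)},\qquad\Omega=[0,1]^n,\qquad x_0=(1,\dots,1),\qquad n\ge2 .
\]
The Hessian is twice the identity, the solution is $0$, and $f(x)=\sum_i2^ix^{(i)}$ at the vertices. We use the reset version with $\eta_0\le1$, and choose the first acceptable direction in the fixed order
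\[
e^{(n)},\dots,e^{(1)},-e^{(1)},\dots,-e^{(n)} .
\]
The example is in the spirit of Klee and Minty \cite{KM72}. Long monotone paths for binary quadratic functions are known \cite{Papp07}. Here $f$ is linear on the vertices, and the long path is due to memory alone.

\begin{proposition}
The Armijo rule reaches the solution in $n$ iterations. The max rule with any $M\ge3$ needs more than $\mathrm{Fib}_{n-1}$ iterations to halve $f(x_0)$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1,\dots$ are the Fibonacci numbers.
\end{proposition}

\begin{proof}
At a nonzero vertex, a unit step that lowers a coordinate is acceptable. So the run moves through vertices with $\Delta_k=1$ until it reaches $0$. The values there are even integers, $\eta_k<1$ for $k\ge1$, and no coordinate of $x_0$ can be raised. Hence a neighbouring vertex is acceptable exactly when its value is less than $R_k$. In particular $R_k$ is nonincreasing, and the Armijo rule lowers the coordinates one after another.

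For the max rule, let $\tau$ be the first iteration that lowers $x^{(n)}$. We may assume that it is finite. Since $f_k\ge2^n>f_0/2$ for $k\le\tau$, it suffices to prove that $\tau\ge\mathrm{Fib}_{n-1}$. By the polling order, a coordinate is lowered only when all coordinates below it are $0$.

If $x^{(p)}=0$, let $x[p]$ be obtained from $x$ by putting $1$ in position $p$ and $0$ in all lower positions. We claim that, for $k\le\tau$,
\begin{equation}\label{inv}
x_k^{(p)}=0\mbox{ and }x_k^{(i)}=1\mbox{ for some }i<p\quad\Longrightarrow\quad f(x_k[p])\ge R_k .
\end{equation}
This is vacuous for $k=0$. It is preserved when the lowest $1$ is lowered, since the relevant points $x_k[p]$ do not change. Suppose that iteration $k$ raises coordinate $i$. By (\ref{inv}) and $f(x_k+e^{(i)})\ge f(x_k[i])$, the point $x_k$ has no $1$ below $i$. So any $p$ satisfying the hypothesis at $k+1$ has $p>i$ and $x_{k+1}[p]=x_k[p]$. Either (\ref{inv}) already applied to $p$ at time $k$, or $x_k[p]=x_k+e^{(p)}$ was polled and rejected. This proves the claim.

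Let $i<n$, $s\le\tau$ and $x_s^{(i)}=1$, and let $s'\ge s$ be the first iteration that changes a coordinate above $i$. By (\ref{inv}) this change is a lowering, so the first $i$ coordinates of $x_{s'}$ vanish. Let $t_i$ be the minimum of $s'-s$ over all such $s$. Then $t_i\ge1$.

For $i\ge3$, let $k$ be the last iteration in $[s,s')$ that lowers coordinate $i$. No coordinate of index at least $i$ is raised in $(k,s']$. The value $f_k$ stays in the window at iterations $k+1$ and $k+2$, and $2^{i-1}+2^{i-2}<2^i$. So these two iterations raise coordinates $i-1$ and $i-2$. After them, at least $t_{i-2}$ iterations pass before a coordinate above $i-2$ changes. At that moment coordinate $i-1$ still equals $1$, so at least $t_{i-1}$ further iterations precede $s'$. Hence $t_i\ge t_{i-1}+t_{i-2}$, and $\tau\ge t_{n-1}\ge\mathrm{Fib}_{n-1}$.
\end{proof}

\section{Conclusions}

In the presence of bounds, memory in the acceptance test can change the order of convergence of pattern search. For the method of \cite{FP18} we have characterized the runs that converge linearly to a strong minimizer, and we have counted the iterations of all the others up to constant factors. With step doubling, the maximum and the mean over a finite window keep the linear rate, while the Zhang--Hager average loses it from almost every initial point.

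Theorem \ref{rate} also gives a remedy that leaves the algorithm unchanged. If the differences between $x_0$ and the finite bounds are dyadic rationals, then $b_j=0$ for large $j$ and all four strategies converge linearly. For a bounded box it is enough to rescale it to $[0,1]^n$ and round the initial point to a few binary digits.

Our proofs use halving of the step, a geometrically decreasing $\eta_k$ and, in the doubling version, the best polling direction. Other step factors and general linear constraints are not covered.

\end{document}
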